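# The Price of Polynomial-Time Estimation in the Linear Model with Structured Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a polynomial-time estimator can approach the minimax risk in a gaussian linear model whose regression matrix depends affinely on $k$ independent norm-bounded blocks. The parameter lies in a ball centered at the origin, the noise covariance lies in a convex compact set, and the risk is the worst-case root-mean-square error. In every dimension, a linear estimator obtained by convex programming is within a factor $21k$ of the best of all estimators. This order is essentially the best possible. No polynomial-time estimator, linear or not, guarantees a factor $O(k^{1-\varepsilon})$ unless NP = RP, or a factor $O(k/\ln^8 k)$ under the randomized exponential time hypothesis. For interval matrices the guarantee improves to $O(\sqrt{\ln k})$. If scalar parameters may be repeated twice, or may enter through a general linear-fractional model, no factor polynomial in $k$ can be guaranteed in polynomial time unless NP = RP.

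*Key words:* Robust estimation, Minimax risk, Structured uncertainty, Semidefinite programming, Computational complexity.

## 1 Introduction

Robust estimators are meant to remain accurate when the model generating the data is known only approximately. The deterministic methods of [8,11] do this by minimizing a worst-case residual. Calafiore and El Ghaoui [7] carried the idea to gaussian models with structured uncertainty. They showed that robust likelihood estimates, and robust estimates linear in the data, can be computed by semidefinite programming (SDP). Their work raises a basic question: how much statistical accuracy is lost by asking for an estimator that can be computed efficiently, and could another efficient method lose less?

For a known regression matrix, linear estimators are nearly minimax on a large class of convex parameter sets [9,16]. For an uncertain matrix, linear estimators with small worst-case error are designed in [10,16] for unstructured perturbations and in [4,15] for structured ones. These works compute, or tightly bound, the risk of *linear* estimators, and [4] describes the resulting designs as "presumably good". We know of no earlier comparison with *all* estimators under structured uncertainty. The obstacle is that the size of the perturbation depends on the unknown parameter. The problem is therefore not convex, and a nonlinear estimator may learn from the data which measurements to trust.

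On the computational side, worst-case analysis under structured uncertainty is NP-hard [11,12,19]. This does not exclude good estimators, since an estimator need not evaluate its own risk. Lower bounds on statistical performance have been derived from worst-case complexity assumptions in other settings, notably for sparse regression with sparse output [22] and for PAC learning [5].

This paper answers the question for a regression matrix that is affine in $k$ independent blocks, a parameter in a centered ball, and a convex set of covariances. The SDP linear estimator loses at most a factor $21k$ against the minimax risk (Theorem 3). In the other direction, we construct models whose minimax risk is at most $k^{-1+\varepsilon}$. Unless NP = RP, no polynomial-time method improves by any fixed percentage, on all these models, over the estimator that ignores the data (Theorem 7). Thus, in terms of the worst-case loss as a function of $k$, linear estimation by SDP is essentially the best that can be done in polynomial time.

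Particular structures may behave much better. We identify a geometric constant that governs the loss of linear estimators up to a factor $O(\sqrt{\ln k})$, and it equals one for interval matrices (Theorems 3 and 6). We also show that neither independence of the blocks nor affine dependence can be dropped from the positive result. Two examples are given in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $X\succ0$ and $X\succeq0$ for positive definite and semidefinite matrices, and $\mathcal N(\bar y,D)$ for the gaussian law with mean $\bar y$ and covariance $D$. All data are real.

## 2 Problem Statement

We observe
$$y=C(\Delta)x+w\in\mathbb R^m,\qquad w\sim\mathcal N(0,D),\tag{1}$$
and wish to estimate $Bx$, where $B$ is given. The unknowns are *admissible* if $x\in\mathbb R^n$ satisfies $\|x\|\le1$, the matrix $\Delta$ has a prescribed structure with $\|\Delta\|\le1$, and $D\in\mathcal D$. Here $\mathcal D$ is a convex compact set of positive definite matrices. An ellipsoid centered at the origin reduces to the ball by a change of variables. A noisy prior estimate of $x$, as in [7], may be appended to $y$.

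The risk of an estimator $\hat z$ and the minimax risk are
$$\rho(\hat z)=\sup_{x,\Delta,D}\big(E\|\hat z(y)-Bx\|^2\big)^{1/2},\qquad \rho_*=\inf_{\hat z}\rho(\hat z).$$
The supremum is over admissible unknowns and the infimum is over all measurable estimators. By Jensen's inequality, randomization does not lower $\rho_*$.

### 2.1 Uncertainty Models

As in [7], the regression matrix has the linear-fractional form
$$C(\Delta)=C+L\Delta(I-H\Delta)^{-1}R .$$
An *independent-block model* has $H=0$ and $\Delta=\mathbf{diag}(\Delta_1,\dots,\Delta_k)$, where the $\Delta_i$ are unrelated full matrices of arbitrary sizes. Thus
$$C(\Delta)=C+\sum_{i=1}^kL_i\Delta_iR_i,\qquad\|\Delta_i\|\le1,\quad R_i\ne0.\tag{2}$$
A *row model* is the special case in which the blocks are scalars, each acting on its own measurement. Every measurement then has either a known regressor or the form
$$y_i=(c_i+\delta_ir_i)^Tx+w_i,\qquad|\delta_i|\le1 .$$
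A *paired model* has $H=0$ and $\Delta=\mathbf{diag}(\delta_1I_2,\dots,\delta_kI_2)$. It is not an independent-block model. Scalars repeated up to twice occur, for instance, in the manipulator example of [7].

For the model (2), put $p_i=\Delta_iR_ix$ and
$$\zeta=(x,p_1,\dots,p_k),\qquad A=[C\ \ L_1\ \cdots\ L_k],\qquad \bar B=[B\ \ 0].$$
Then $y=A\zeta+w$, the target is $\bar B\zeta$, and $\zeta$ ranges exactly over the set
$$\mathcal Z=\{\zeta:\ \|x\|\le1,\ \ \|p_i\|\le\|R_ix\|,\ i=1,\dots,k\},$$
which is not convex.

### 2.2 Two Lemmas

For $Q\succ0$, the Bayes mean square error under the prior $\zeta\sim\mathcal N(0,Q)$ is
$$\Psi(Q,D)=\mathbf{Tr}\,\bar B(Q^{-1}+A^TD^{-1}A)^{-1}\bar B^T .$$
The first lemma turns this quantity into a minimax lower bound whenever $\mathcal Z$ contains a suitable convex body. Passing to a hard subproblem and comparing with a gaussian prior are ideas used in [9,16].

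**Lemma 1** *Let $f$ be a norm such that $\zeta_0+\{\zeta:f(\zeta)\le1\}\subset\mathcal Z$ for some $\zeta_0$. Let $Q\succ0$ and $\omega\ge1$ satisfy $Ef(\zeta)^2\le\omega^2$ for $\zeta\sim\mathcal N(0,Q)$. Then*
$$\Psi(Q,D)\le24\,\omega^2\rho_*^2\qquad\text{for every }D\in\mathcal D .$$

The proof is in Appendix A. The center $\zeta_0$ will be supplied by the strong polarization inequality of Martínez and Ortega-Moreno [18], which has an elementary proof in [2, Theorem 1].

**Lemma 2** ([18,2]) *For any unit vectors $v_1,\dots,v_k\in\mathbb R^n$ there is a unit vector $u$ with $\sum_i(v_i^Tu)^{-2}\le k^2$.*

## 3 Robust Linear Estimation

In this section the model is (2). Define the symmetric matrix $\Theta(\lambda,\tau)$ by
$$\zeta^T\Theta(\lambda,\tau)\zeta=\lambda\|x\|^2+\sum_i\tau_i\big(\|p_i\|^2-\|R_ix\|^2\big),$$
and consider the convex program
$$\nu^2=\min_{K,\ \lambda\ge0,\ \tau\ge0}\ \lambda+\max_{D\in\mathcal D}\mathbf{Tr}\,KDK^T\quad\text{subject to}\quad
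\begin{bmatrix}\Theta(\lambda,\tau)&(KA-\bar B)^T\\KA-\bar B&I\end{bmatrix}\succeq0.\tag{3}$$
It is an SDP when $\mathcal D$ is a single matrix, a polytope, or the solution set of a strictly feasible linear matrix inequality. The point $K=0$, $\tau=0$, $\lambda=\|B\|^2$ is feasible. The objective controls $\lambda$ and $K$, and the constraint gives $\tau_i\|R_i\|^2\le\lambda$. Hence the minimum is attained, and we denote an optimal gain by $K_*$.

Program (3) applies the scaling technique of [7] to the estimation error, as in [4,10]. Our contribution is its analysis.

### 3.1 Comparison with the Minimax Risk

Define the *plank constant* of the factors $R_1,\dots,R_k$ by
$$\kappa=\sup_{X\succ0,\ \mathbf{Tr}X=1}\ \ \min_{\|u\|=1}\ \ \max_i\ \frac{(\mathbf{Tr}\,R_iXR_i^T)^{1/2}}{\|R_iu\|}.\tag{4}$$
It measures how well a single parameter vector can excite all the blocks, compared with a random one.

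Let $v_i$ be a leading right singular vector of $R_i$. Then
$$\mathbf{Tr}\,R_iXR_i^T\le\|R_i\|^2,\qquad\|R_iu\|\ge\|R_i\|\,|v_i^Tu| .\tag{5}$$
Lemma 2 therefore gives $\kappa\le k$, and letting $X\to v_1v_1^T$ gives $\kappa\ge1$.

**Theorem 3** *For every independent-block model, with $\|x\|\le1$ and $\mathcal D$ convex and compact,*
$$\rho_*\ \le\ \rho(K_*y)\ \le\ \nu\ \le\ \min\big\{21k,\ \ 30\kappa\sqrt{\ln5k}\big\}\,\rho_* .$$
*If the matrices $R_i^TR_i$ commute, then $\kappa=1$.*

**PROOF.** By a Schur complement, a feasible point of (3) satisfies
$$\|(KA-\bar B)\zeta\|^2\le\zeta^T\Theta\zeta\le\lambda\qquad\text{for all }\zeta\in\mathcal Z .$$
Adding the variance gives $\rho(K_*y)\le\nu$.

We next dualize (3). Partition $Q$ according to $\zeta$, and let
$$\mathcal Q=\{Q\succeq0:\ \mathbf{Tr}\,Q_{00}\le1,\ \ \mathbf{Tr}\,Q_{ii}\le\mathbf{Tr}\,R_iQ_{00}R_i^T,\ i=1,\dots,k\}.$$
This set is convex and compact. It is strictly feasible because $R_i\ne0$. By SDP duality, the least $\lambda$ feasible for a fixed $K$ is $\max_{Q\in\mathcal Q}\mathbf{Tr}\,(KA-\bar B)Q(KA-\bar B)^T$. The minimax theorem then gives
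$$\nu^2=\max_{Q\in\mathcal Q,\ D\in\mathcal D}\ \min_K\ \Big[\mathbf{Tr}\,(KA-\bar B)Q(KA-\bar B)^T+\mathbf{Tr}\,KDK^T\Big].$$
The inner minimum is concave and nonnegative in $Q$, so restricting to $Q\succ0$ does not change the supremum. For such $Q$ the inner minimum equals $\Psi(Q,D)$. It therefore suffices to bound $\Psi(Q,D)$ for a fixed positive definite $Q\in\mathcal Q$.

Let $\zeta=(x,p)\sim\mathcal N(0,Q)$ and $s_i^2=E\|R_ix\|^2$. Then $E\|x\|^2\le1$ and $E\|p_i\|^2\le s_i^2\le\|R_i\|^2$. Given a unit vector $u$ with all $R_iu\neq0$, set
$$\zeta_0=\big(\tfrac23u,\,0\big),\qquad f(x,p)=3\max\Big\{\|x\|,\ \max_i\frac{\|p_i\|+\|R_ix\|}{2\|R_iu\|}\Big\}.$$
If $f(x,p)\le1$, then $\|\frac23u+x\|\le1$ and
$$\|p_i\|\le\tfrac23\|R_iu\|-\|R_ix\|\le\|R_i(\tfrac23u+x)\| .$$
Thus the inclusion required by Lemma 1 holds. We make two choices of $u$.

First take $u$ from Lemma 2, applied to the singular vectors $v_i$. Bounding the maximum of squares by their sum and using (5),
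$$Ef^2\le9\Big(1+\sum_i\frac{s_i^2}{\|R_iu\|^2}\Big)\le9(1+k^2)\le18k^2 .$$
Lemma 1 gives $\Psi\le432k^2\rho_*^2\le(21k\rho_*)^2$.

Next use (4) to choose $u$ with $s_i\le\kappa\|R_iu\|$ for all $i$. Then $f\le3\kappa\max_j\|\xi_j\|$, where the $2k+1$ vectors $\xi_j$ are $x$, $p_i/s_i$ and $R_ix/s_i$. Each is a centered gaussian vector whose covariance eigenvalues $a_l$ sum to at most one. Hence
$$E\exp(\|\xi_j\|^2/4)=\prod_l(1-a_l/2)^{-1/2}\le\sqrt2 .$$
Jensen's inequality gives $E\max_j\|\xi_j\|^2\le4\ln(\sqrt2(2k+1))\le4\ln5k$. We may thus take $\omega^2=36\kappa^2\ln5k$ in Lemma 1, and $24\cdot36<30^2$.

Finally, suppose that the $R_i^TR_i$ commute, and work in a common orthonormal eigenbasis. The unit vector with entries $u_j=\sqrt{X_{jj}}$ satisfies $\|R_iu\|^2=\mathbf{Tr}\,R_iXR_i^T$ for every $i$. Hence $\kappa=1$. □

**Remark 4** *If each entry of the regression matrix ranges over its own interval, the $R_i$ are coordinate functionals and $\kappa=1$. The SDP estimator is then minimax within a factor $30\sqrt{\ln(5mn)}$, however wide the intervals are. The equality $\kappa=1$ also holds when each row, or each column, ranges over its own Euclidean ball. In general, $\kappa\le k$ already follows from Bang's plank theorem [3]. Lemma 2 is needed only to remove the logarithm from the bound $21k$.*

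**Remark 5** *Weak feedback can be allowed. Suppose that all $R_i\neq0$ and that the blocks of $H$ satisfy $\sum_j\|H_{ij}\|\|R_j\|\le\theta\|R_i\|$ for all $i$, with $\theta<1$. Replace $R_ix$ by $R_ix+\sum_jH_{ij}p_j$ in $\mathcal Z$, $\Theta$, $\mathcal Q$, $s_i$ and the numerators of $f$. Then $s_i\le\|R_i\|+\sum_j\|H_{ij}\|s_j$, so $s_i\le\|R_i\|/(1-\theta)$. The same proof gives $\nu\le21k\rho_*/(1-\theta)$.*

### 3.2 The Price of Linearity

The dependence on $\kappa$ is necessary for every family of factors.

**Theorem 6** *Let $R_1,\dots,R_k$ be nonzero, with plank constant $\kappa$. There is an independent-block model with right factors $[R_i\ \ 0]$ and known covariance in which every linear estimator has risk at least $\frac25\kappa\rho_*$.*

**PROOF.** Choose $X$ attaining at least $0.95\kappa$ in (4), and let $s_i^2=\mathbf{Tr}\,R_iXR_i^T$. The parameter is $(x,z)$ in the unit ball of $\mathbb R^{n+1}$, and the target is $z$. With $D=\sigma^2I$ and row vectors $\Delta_i$, we observe
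$$y_0=x+w_0,\qquad y_i=z+\Delta_iR_ix/s_i+w_i,\quad i=1,\dots,k.\tag{6}$$
For every admissible $x$ we have $\min_i\|R_ix\|/s_i\le1/(0.95\kappa)$. Consider the estimator that returns $y_i$ for an index minimizing $\|R_iy_0\|/s_i$. Its error is at most
$$\frac1{0.95\kappa}+\Big(1+2\max_i\frac{\|R_i\|}{s_i}\Big)\|w\| .$$
Hence $\rho_*\le1.1/\kappa$ for small $\sigma$.

Now let $a^Ty_0+\sum_ih_iy_i$ have risk $r$. Its bias at $(0,1)$ gives $|1-\sum_ih_i|\le r$. Its worst bias at $(x,0)$ gives, by homogeneity,
$$\sum_i|h_i|\,\|R_ix\|/s_i\le r\|x\|\qquad\text{for all }x .$$
Average over $x\sim\mathcal N(0,X)$. We have $E\|x\|\le1$, and concavity of the square root gives $E\|R_ix\|\ge\sqrt{2/\pi}\,s_i$. Therefore $1-r\le\sum_i|h_i|\le r\sqrt{\pi/2}$, and $r>0.44\ge\frac25\kappa\rho_*$. □

## 4 Polynomial-Time Estimation

The nonlinear estimator in the last proof is easy to compute. One might hope that efficient nonlinear methods always recover the loss. We now show that they cannot.

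Following [22], a *polynomial-time estimator* is a randomized algorithm that receives the rational data of a model, together with $y$ rounded to polynomially many binary places. It must halt in time polynomial in the length of its input. No structure is imposed on its output. The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

In this section $B=I$, the covariance $D=\sigma^2I$ is known, and $k$ counts scalar uncertain parameters. The estimator $\hat x=0$ has risk exactly one.

**Theorem 7** *Fix $\gamma,\varepsilon\in(0,1)$ and an integer $k_0$. Unless NP = RP, no polynomial-time estimator has risk at most $1-\gamma$ on all models with $k\ge k_0$ in any one of the following classes:*

*(a) row models with $\rho_*\le k^{-1+\varepsilon}$;*

*(b) paired models with $\rho_*\le2^{-k^{1/\varepsilon}}$;*

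*(c) models with $\Delta=\mathbf{diag}(\delta_1,\dots,\delta_k)$, strictly triangular $H$, and $\rho_*\le2^{-k^{1-\varepsilon}}$.*

*Under the randomized ETH, the same conclusion holds for*

*(d) row models with $\rho_*\le(\ln k)^{7+\varepsilon}/k$.*

Since $\varepsilon$ is arbitrary, (a) excludes every guarantee of the form $\rho(\hat x)\le O(k^{1-\varepsilon})\rho_*$, and (d) excludes $\rho(\hat x)\le O(k/\ln^8k)\rho_*$. Parts (b) and (c) exclude every polynomial factor in their classes.

By contrast, Theorem 3 and an approximate solution of (3) give risk at most $1/2$, in polynomial time, on every row model with $\rho_*\le1/(50k)$. The threshold for efficient nontrivial estimation on row models is therefore $\rho_*\approx1/k$.

### 4.1 A Family of Hard Models

The models must be identifiable at *every* admissible parameter, since otherwise $\rho_*$ would be large. They must also be hard to invert.

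Let $\phi$ be a 3-CNF formula in variables $t_1,\dots,t_N$, with $N\ge4$, and let $O\subset\{1,\dots,N\}$. Call $(\phi,O)$ *unambiguous* if any two distinct satisfying assignments differ at some index in $O$. For $O=\emptyset$, this means that $\phi$ has at most one solution.

The parameter is $x=(z,\mu)$, with $z$ a scalar. The vector $\mu$ has one coordinate $\mu_U(\alpha)$ for every four-element set $U\subset\{1,\dots,N\}$ and every assignment $\alpha\in\{0,1\}^U$. Thus $n\le N^4$. For a condition $\mathcal E$ on the variables in $U$, let $\mu_U[\mathcal E]$ be the sum of $\mu_U(\alpha)$ over the assignments satisfying $\mathcal E$. These are the local marginals of Sherali and Adams [20], but their entries may have either sign.

The following measurements have known regressors. We list their means.

- **(R1)** $\sum_\alpha\mu_U(\alpha)$, for each $U$.
- **(R2)** $\mu_U(\alpha)$, whenever $\alpha$ falsifies a clause whose variables all lie in $U$.
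- **(R3)** $\mu_U[\mathcal E]-\mu_{U'}[\mathcal E]$, whenever $\mathcal E$ fixes one or two variables common to $U$ and $U'$.
- **(R4)** $\mu_U[t_j=1]$, for each $U$ and each $j\in O\cap U$.
- **(R5)** $N^{-3}z-\mu_{U_0}[t_1=1]+\mu_{U_0}[t_1=0]$, where $U_0=\{1,2,3,4\}$.

For an integer $M\ge1$ let $\mathcal G_M=\{j/M:\ j\in\mathbb Z,\ |j|\le2M\}$. The uncertain measurements are indexed by a set $U$, an ordered triple $(\alpha_1,\alpha_2,\alpha_3)$ of distinct assignments on $U$, and a number $b\in\mathcal G_{48}$. Write $\mu_l=\mu_U(\alpha_l)$. The *row version* contains, for each such index and each $c\in\mathcal G_M$, a measurement with mean
$$\mu_1+\delta\,(\mu_1+b\mu_2+c\mu_3),\tag{7}$$
each with its own $\delta$. The *paired version* contains instead, for each index, two measurements sharing one $\delta$, with means
$$\mu_1+\delta\,(\mu_1+b\mu_2),\qquad\delta\mu_3.\tag{8}$$

In both versions set $\sigma=1/(2mM)$. The row version has $k=\Theta(N^4M)$ and size polynomial in $N$ and $M$. The paired version has $k=\Theta(N^4)$ and size polynomial in $N$ and $\ln M$.

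A satisfying assignment $t$ defines a parameter as follows. With $\xi=1-1/N$, put
$$z=\xi(2t_1-1),\qquad\mu_U(t|_U)=\xi N^{-3},\qquad\mu_U(\alpha)=0\ \text{ for }\alpha\ne t|_U.\tag{9}$$
It is admissible, since $\|x\|^2\le\xi^2(1+N^{-2})\le1$. Choose $\delta=-1$ when $\alpha_1=t|_U$, and $\delta=0$ otherwise. Then (7), (8), (R2), (R3) and (R5) vanish. The rows (R1) equal $\xi N^{-3}$, and the rows (R4) equal $\xi N^{-3}t_j$. Hence *the mean observation $\bar y$ can be written down from $t|_O$ alone*.

**Lemma 8** *Let $(\phi,O)$ be unambiguous, and let $(x,\Delta)$ and $(x',\Delta')$ be admissible, with $\|C(\Delta)x-C(\Delta')x'\|_\infty\le e$. Put $\bar e=e+1/M$ in the row version and $\bar e=3e$ in the paired version. Then*
$$\|x-x'\|\le800N^3\,\bar e .$$

The proof is in Appendix A. The uncertain rows force each $\mu_U-\mu'_U$ to have at most two significant entries. If the difference were large, the known rows would assemble these entries into two solutions of $\phi$ that agree on $O$. A related decoding of low-rank moment matrices into a few assignments is used in [17]. Only one of the two grids in (7) needs to be fine, and this gives the sharp exponent of $k$.

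Now let $(\hat x,\hat\Delta)$ be the lexicographically first admissible minimizer of $\|y-C(\Delta)x\|$. Its fitted mean is within $2\|w\|$ of the true mean, and $E\|w\|^2=m\sigma^2$. For unambiguous $(\phi,O)$, Lemma 8 therefore gives, in both versions,
$$\rho_*\le2400N^3/M.\tag{10}$$
In the row version this reads
$$\rho_*\le c_0N^7/k,\tag{11}$$
with an absolute constant $c_0$.

### 4.2 Proof of Theorem 7

We use two known results about randomized algorithms that find, with probability at least $1/2$, the solution of every 3-CNF formula having exactly one. If such an algorithm runs in polynomial time, then NP = RP [21]. If such algorithms run in time $O(2^{\eta N})$ for every $\eta>0$, then the randomized ETH fails [6]. Formulas with boundedly many variables can be solved by enumeration, so we may take $N$ large. In particular we assume $N\ge2/\gamma$.

*Decoding one bit.* Suppose that an estimator has risk at most $1-\gamma$ on a model. Suppose also that we know a vector $\bar y=C(\Delta)x$, produced by an admissible pair whose first parameter coordinate $z$ satisfies
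$$(2t_1-1)z\ge1-1/N.\tag{12}$$
For $y\sim\mathcal N(\bar y,\sigma^2I)$, the first coordinate $\hat z$ of the estimate has bias at most $1-\gamma$ and variance at most one. Thus $(2t_1-1)E\hat z\ge\gamma-1/N\ge1/N$.

Run the estimator independently on $N^4$ simulated observations, and take the sign of the average of $\hat z$. By Chebyshev's inequality, it differs from $2t_1-1$ with probability at most $N^{-2}$. Each rounded gaussian vector can be sampled in polynomial time within total variation $N^{-6}$, by truncating the tails and inverting the distribution function numerically. We therefore obtain $t_1$ with error probability at most $2N^{-2}$.

Let $\phi$ have a unique solution, and take $O=\emptyset$. In the models of Section 4.1 the vector $\bar y$ is known, and (9) gives (12). We relabel each variable in turn as $t_1$ and decode it. This finds the whole solution with probability at least $1-2/N$. It remains to place the models in the stated classes. In each case $k\to\infty$ with $N$.

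*Class (a).* Use the row version with $M=N^q$, for an integer $q>7/\varepsilon$. Since $k\ge M$, (11) gives $\rho_*\le c_0k^{-1+7/q}\le k^{-1+\varepsilon}$ for large $N$. The procedure runs in polynomial time.

*Class (b).* Use the paired version with $M=2400N^3\,2^{k^q}$, where $q=\lceil1/\varepsilon\rceil$. Here $k$ does not depend on $M$, and $\ln M$ is polynomial in $N$. The required bound is (10).

*Class (c).* We use a different model, based on the max-cut reduction and gap amplification familiar from robustness analysis [12,19]. Unweighted max-cut is NP-complete [13]. Hence from a formula $\psi$ we can construct a graph Laplacian $W$ and a polynomially bounded positive integer $T$ with the following property. The integer $g=\max_{s\in\{\pm1\}^r}s^TWs$ is at least $T$ exactly when $\psi$ is satisfiable.

Since $W\succeq0$, the form $\delta^TW\delta'$ has range $[-g,g]$ on $[-1,1]^r\times[-1,1]^r$. Using separate parameters in every factor, define
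$$\theta_\psi=2\prod_{l=1}^J\frac{\mathbf 1^T\,\mathbf{diag}(\delta^{(l)})\,W\,\mathbf{diag}(\delta'^{(l)})\,\mathbf 1}{T}.$$
This is a series connection in which every scalar occurs once. It thus has a linear-fractional representation with diagonal $\Delta$ and strictly triangular $H$. If $\psi$ is satisfiable, its range contains $[-2,2]$. Otherwise $|\theta_\psi|\le2(1-1/T)^J\le2^{1-J/T}$.

For $a=0,1$, let $\psi_a$ be $\phi$ with $t_1$ fixed to $a$. With a scalar parameter $x$, disjoint sets of uncertain parameters, and $\sigma=2^{-J}$, observe
$$y_a=(1+\theta_{\psi_a})x+w_a,\qquad a=0,1 .$$
Exactly one $\psi_a$ is unsatisfiable. The corresponding measurement estimates $x$ with risk at most $3\cdot2^{-J/T}$, where $T$ is now the larger of the two thresholds. Both $k/J$ and $T$ are bounded by a fixed polynomial in $N$. Taking $J$ to be a sufficiently high power of $N$ therefore gives $\rho_*\le2^{-k^{1-\varepsilon}}$.

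The known vector $(\bar y_0,\bar y_1)=(1,-1)$ is produced by $x=2t_1-1$, with $\theta_{\psi_{t_1}}=-2$ and $\theta_{\psi_{1-t_1}}=0$. Hence (12) holds, and the same decoding applies.

*Class (d).* Fix $\eta>0$ and use the row version with $M=2^{\lceil\eta N\rceil}$. Then $N\le\eta^{-1}\log_2k$, so (11) gives $\rho_*\le(\ln k)^{7+\varepsilon}/k$ for large $N$. The total running time is $(NM)^{O(1)}$, with an exponent independent of $\eta$. Since $\eta$ is arbitrary, this contradicts the randomized ETH. □

**Remark 9** *The number $\rho_*$ is itself NP-hard to approximate within $k^{1-\varepsilon}$ on row models, whereas $\nu$ approximates it within $21k$. Given $\psi$, add an input $t_1$ and form a circuit that accepts when all inputs are zero, or when $t_1=1$ and $\psi$ holds. Convert it into a 3-CNF formula $\phi$ with one variable per gate, and take $O=\emptyset$ and $M$ as in class (a). If $\psi$ is unsatisfiable, then $\rho_*\le k^{-1+\varepsilon}$. Otherwise two parameters (9) with opposite values of $z$ have the same mean observation, and $\rho_*\ge1-1/N$.*

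### 4.3 Estimators Designed Off-Line

In applications the model is often fixed, and much effort can be spent on design before any data arrive. Under a cryptographic assumption, even unlimited off-line computation does not help.

**Theorem 10** *Assume that products of two primes cannot be factored by polynomial-size circuits. For every $\varepsilon\in(0,1)$ there is an explicit sequence of row models, with $k\to\infty$ and $\rho_*\le k^{-1+\varepsilon}$, that has the following property. For every $\gamma>0$, every family of estimators computed from the rounded observation by randomized Boolean circuits of size polynomial in $k$ has risk above $1-\gamma$ on infinitely many of these models.*

**PROOF.** Consider a circuit whose inputs are integers $P_1,P_2<2^\ell$ and an index $j\le\ell$. It checks that $P_1\le P_2$ and that both are prime, computes $P_1P_2$, and selects bit $j$ of $P_1$. By [1] it can be constructed in time polynomial in $\ell$.

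Let $\phi$ state, with one variable per input and per gate, that all gates are correct and that the checks succeed. Let $t_1$ be the selected bit, and let $O$ index the bits of $P_1P_2$ and of $j$. Unique factorization makes $(\phi,O)$ unambiguous. Take the row version with $M$ as in class (a), for all large $\ell$.

Suppose that polynomial-size circuits have risk at most $1-\gamma$ for all large $\ell$. Given a product and an index $j$, we know $t|_O$ and hence $\bar y$. The decoding of Section 4.2 returns bit $j$ of the smaller factor with error probability at most $2N^{-2}$. Since $\ell\le N$, all bits are correct with probability at least $1/2$, and the result can be checked by division. Repeating $O(\ell)$ times and fixing the random bits gives polynomial-size circuits that factor every such product. □

## 5 Examples

The first example shows that linear estimators can lose a factor of order $k$ with only three unknown parameters. Take
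$$R_i=[\cos(i\pi/k)\ \ \sin(i\pi/k)],\qquad i=1,\dots,k,$$
and $X=I/2$ in (4). Every unit vector $u$ satisfies $\min_i|R_iu|\le\sin(\pi/2k)$, so $\kappa\ge\sqrt2\,k/\pi$. In the model (6), $k$ sensors measure the same quantity $z$, and each is disturbed by a different component of a planar vector $x$. One sensor is always nearly undisturbed, but a fixed gain cannot select it. Theorems 3 and 6 give
$$k/6\ \le\ \inf_K\rho(Ky)/\rho_*\ \le\ 21k .$$

The second example explains why (3) bounds the estimation error rather than the residual. Let $k=1$, $D=\sigma^2I$, and
$$y_1=(1+\delta/2)x+w_1,\qquad y_2=x+w_2 .$$
The estimator $y_2$ shows that $\rho_*\le\sigma$, so the estimator (3) has risk at most $21\sigma$. Without a prior term, the worst-case likelihood estimate of [7] minimizes
$$(|y_1-x|+|x|/2)^2+(y_2-x)^2 .$$
If the true values are $x=1/2$ and $\delta=1$, then $y\to(3/4,1/2)$ as $\sigma\to0$, and the minimizer tends to $7/10$. The ratio of its risk to $\rho_*$ is therefore unbounded, even with one scalar block.

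## 6 Conclusions

For affine uncertainty with $k$ independent blocks, a parameter in a centered ball and a convex covariance set, a linear estimator found by convex programming is within $21k$ of the minimax risk. Unless NP = RP, no polynomial-time method has a better exponent of $k$. For interval matrices the same estimator is minimax up to the square root of a logarithm. For repeated scalars and general linear-fractional models, no polynomial guarantee can be achieved efficiently under the same assumption.

The lower bounds concern the worst case over models. The hard instances have small noise, and the hard row models have many more measurements than parameters. Nonlinear methods may still be valuable for a particular model, as (6) shows. Two questions remain open: the exact order of the best polynomial-time factor between $k/\ln^8k$ and $k$, and the extension of Theorem 3 to the nonconvex covariance sets allowed in [7].

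## A Appendix

### Proof of Lemma 1

We construct a prior supported in $\mathcal Z$ with small Fisher information, and then apply the van Trees argument [14].

Let $g$ be a standard gaussian vector, with density $\varphi$, and put $F(g)=f(Q^{1/2}g)$. The norm $F$ is a supremum of functions $|a^Tg|$, and each such $a$ satisfies $\|a\|^2=E(a^Tg)^2\le\omega^2$. Hence $F$ is $\omega$-Lipschitz. Define
$$\chi=\max\{2\omega-F,\,0\},\qquad c=E\chi^2 .$$
Since $EF\le\omega$, we have $c\ge(E\chi)^2\ge\omega^2$.

The density $\chi^2\varphi/c$ is Lipschitz and compactly supported. Its Fisher information in a unit direction $v$ is
$$\frac1cE\big(2\partial_v\chi-(v^Tg)\chi\big)^2=\frac1cE\Big[4(\partial_v\chi)^2+\big(2-(v^Tg)^2\big)\chi^2\Big]\le\frac{4\omega^2}c+2\le6 .$$
The equality uses gaussian integration by parts, in the form
$$E\big[(v^Tg)\,\partial_v(\chi^2)\big]=E\big[((v^Tg)^2-1)\chi^2\big].$$

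Draw $\tilde g$ from this density and set $\zeta=\zeta_0+Q^{1/2}\tilde g/(2\omega)$. Then $f(\zeta-\zeta_0)\le1$, so $\zeta\in\mathcal Z$. The Fisher information matrix $J$ of this prior satisfies $J\preceq24\omega^2Q^{-1}$.

Let $S$ be the gradient, with respect to $\zeta$, of the logarithm of the joint density of $(\zeta,y)$. The likelihood score has conditional mean zero, so
$$ESS^T=J+A^TD^{-1}A\ \preceq\ V:=24\omega^2\big(Q^{-1}+A^TD^{-1}A\big).$$
Let $\hat z$ have finite risk, and put $r=\hat z(y)-\bar B\zeta$. Both $r$ and $S$ are square integrable, and integration by parts in $\zeta$ gives $E\,rS^T=\bar B$. Therefore
$$0\le E\|r-\bar BV^{-1}S\|^2\le E\|r\|^2-\mathbf{Tr}\,\bar BV^{-1}\bar B^T .$$
It follows that $\rho(\hat z)^2\ge E\|r\|^2\ge\Psi(Q,D)/(24\omega^2)$. □

### Proof of Lemma 8

Put $d=\mu-\mu'$, $\Lambda=\|d\|_\infty$ and $\beta=\bar e+\Lambda/48$. Call an entry of $d$ *large* if its absolute value exceeds $\beta$. Each of the linear forms (R1)–(R5), evaluated at $x-x'$, has absolute value at most $e\le\beta$.

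*Step 1: each $d_U$ has at most two large entries.* Take three distinct assignments on $U$, and let $s,s'\in\mathbb R^3$ be the corresponding entries of $\mu_U,\mu'_U$. There is a nonzero vector $v$ orthogonal to both $s$ and $s'$. Order the assignments and scale $v$ so that
$$v=(1,v_2,v_3),\qquad|v_2|,|v_3|\le1,\qquad|s_2|\le|s_3| .$$
Choose $b\in\mathcal G_{48}$ with $|b-v_2|\le1/96$. Put $\tilde c=v_3-(b-v_2)s_2/s_3$, or $\tilde c=v_3$ if $s_3=0$. Then $|\tilde c-v_3|\le1/96$, and $\tilde r=(1,b,\tilde c)$ satisfies
$$\tilde r^Ts=0,\qquad|\tilde r^Ts'|=|(\tilde r-v)^T(s-s')|\le\Lambda/48 .$$

In the row version, choose $c\in\mathcal G_M$ with $|c-\tilde c|\le1/(2M)$, and let $r=(1,b,c)$. Since $|s_3|,|s_3'|\le1$, the measurement (7) gives
$$|s_1-s_1'|\le e+|r^Ts|+|r^Ts'|\le e+1/M+\Lambda/48=\beta .$$
In the paired version, add $\tilde c$ times the second measurement in (8) to the first. Since $|\tilde c|\le2$,
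$$|s_1-s_1'|\le3e+|\tilde r^Ts|+|\tilde r^Ts'|\le\beta .$$
Thus, among any three entries of $d_U$, at least one is not large.

*Step 2: $\Lambda\le24\beta$.* Suppose that $\Lambda>24\beta$, and choose $U_1,\alpha$ with $|d_{U_1}(\alpha)|=\Lambda$. There is at most one other large entry in $d_{U_1}$. We can therefore pick $i\in U_1$ such that $\alpha$ is the only large entry among the eight assignments with $t_i=\alpha_i$. This gives
$$|d_{U_1}[t_i=\alpha_i]|\ge\Lambda-7\beta .$$
By (R1), the sum over the other eight assignments has absolute value at least $\Lambda-8\beta$. By (R3),
$$|d_U[t_i=a]|\ge\Lambda-9\beta>8\beta\qquad\text{for all }U\ni i\text{ and }a\in\{0,1\}.$$
Each of these sums has eight terms, so it contains a large entry. By Step 1 it contains exactly one. Call its assignment $\alpha^{U,a}$. Then
$$|d_U(\alpha^{U,a})|\ge\Lambda-16\beta.\tag{13}$$

These assignments are consistent. Let $U$ and $U'$ both contain $i$ and an index $j\ne i$. Let $\mathcal E$ be the condition $t_i=a$, $t_j=\alpha^{U,a}_j$, which is satisfied by four assignments on each set. By (13), $|d_U[\mathcal E]|\ge\Lambda-19\beta$. By (R3),
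$$|d_{U'}[\mathcal E]|\ge\Lambda-20\beta>4\beta .$$
So $\mathcal E$ contains a large entry of $d_{U'}$, which must be $\alpha^{U',a}$. Hence $\alpha^{U',a}_j=\alpha^{U,a}_j$.

It follows that there are $t^0,t^1\in\{0,1\}^N$ with $t^a|_U=\alpha^{U,a}$ for every $U\ni i$. The variables of any clause, together with $i$, lie in some $U$. By (R2), an assignment on $U$ that falsifies the clause cannot be large. Thus $t^0$ and $t^1$ both satisfy $\phi$, and they differ at $i$.

By unambiguity they differ at some $j\in O$. (If $O=\emptyset$, this is already a contradiction.) Take $U$ containing $i$ and $j$. The sum $d_U[t_j=1]$ contains exactly one large entry, so (13) gives
$$|d_U[t_j=1]|\ge\Lambda-23\beta>\beta .$$
This contradicts (R4).

*Step 3: conclusion.* From $\Lambda\le24\beta=24\bar e+\Lambda/2$ we obtain $\Lambda\le48\bar e$. Hence $\|\mu-\mu'\|\le N^2\Lambda\le12N^3\bar e$. By (R5),
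$$|z-z'|\le N^3(e+16\Lambda)\le769N^3\bar e .$$
Adding the two bounds proves the lemma. □
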